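# Universal Rank Procedures and Random Histogram Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider inference from i.i.d. examples about the relation among $d$ real random variables, which may be discrete, continuous, or neither. We prove that ranks lose nothing in pointwise asymptotics. For any $k_n\to\infty$, one randomized rule turns the ranks of $n+k_n$ examples into $n$ artificial examples. For every bounded loss, their asymptotic risk is at most the worst asymptotic risk of genuine examples under a fixed monotone change of scale. Nothing is assumed about the joint distribution. Thus consistency, rates, limit laws, level and power that hold for each change of scale separately are attained by a rank procedure, and hence uniformly over scales.

The condition $k_n\to\infty$ is necessary when $d\ge 9$ and the joint law may vary with $n$. For copulas satisfying a local Hellinger–Lipschitz condition, including nonsingular Gaussian copulas, no extra example is needed and smooth changes of scale suffice. Finally, we construct a Bayesian measure on sequential ranks that uses no reference measure for the data. It is universal for every stationary ergodic source of finite divergence rate from the product of its own marginals.

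**keywords:** ranks, copula, Hunt–Stein theorem, Ramsey's theorem, universal Bayesian measure

## 1 Introduction

Suppose a table has $n$ independent rows and $d$ real columns, and we are asked how the columns are related. Suzuki [15], following Ryabko [12], proposed to answer such questions for arbitrary variables by mixing over a sequence of histograms. The mixture requires a reference measure, a location and a scale for each column. Dębowski [3] proved that mixtures of this kind are universal for stationary ergodic sources of finite divergence rate from a finite reference measure.

The argument in [15] also needs assumptions of this type. A density on $[0,1]$ with $\int f\log f=\infty$ is at infinite divergence from all its histograms. A continuous pair with $X=Y$ has no density with respect to a product measure.

The relation among the columns, however, involves none of these choices. It is unchanged if a column is replaced by its logarithm or by any other increasing function of it. The histograms that need no choices are those cut out by the data, that is, the ranks. Is anything lost if we keep only the ranks?

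Let $R_n(h)$ be the risk of a procedure when the columns are rescaled by $h$. Invariance theorems of Hunt–Stein type [9] compare an invariant procedure with $\sup_hR_n(h)$. For increasing maps, such comparisons come from Ramsey's theorem [4, 10, 11]. But guarantees in universal coding and nonparametric statistics are usually pointwise. They bound

$$\sup_h\,\limsup_{n}R_n(h)\qquad\text{and not}\qquad\limsup_{n}\,\sup_hR_n(h).$$

The two can be far apart. An independence test built on a fixed histogram sequence may be consistent for every $h$, although for each $n$ some $h$ squeezes all the data into one cell. See [14] for the same distinction in conditional independence testing.

There is no general invariance principle for the first quantity. Independence is preserved by all one-to-one recodings, but a procedure invariant under those sees only ties and is useless for continuous data. Ranks are known to be asymptotically efficient for particular criteria and models [5, 6, 8, 13]. We know of no earlier result that covers arbitrary distributions and arbitrary bounded losses.

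This paper has four aims:

1. to show that, for arbitrary i.i.d. examples and bounded losses, every bound on the first quantity is attained by a randomized rank procedure with $k_n$ extra examples, where $k_n\to\infty$ as slowly as we like;
2. to show that $k_n\to\infty$ is necessary for this statement, when $d\ge9$ and the joint law may vary with $n$;
3. to remove the extra examples, and to restrict $h$ to smooth maps, when the copula is regular; and
4. to construct a Bayesian measure on ranks that is universal for stationary ergodic sources of finite divergence rate from the product of their marginals.

The first is the main result. A few spare examples serve as the cut points of a random histogram sequence, from which we build a change of scale. Its coarse levels can be read from the ranks, and its fine levels are disguised by Ramsey's theorem. It is independent of the remaining examples, so a pointwise guarantee applies to it.

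Section 2 collects definitions and two lemmas. Sections 3 to 6 achieve the four aims as Theorems 1 to 4, and Section 7 discusses their scope.

## 2 Preliminaries

### 2.1 Ranks and changes of scale

An example is $Z=(X^1,\dots,X^d,W)$, where the $X^i$ are real and $W$ takes values in a standard Borel space. The variable $W$ is never rescaled. It can hold group labels, covariates or censoring indicators, or be absent. Let $P$ be the law of $Z$, and let $\mu=(\mu_1,\dots,\mu_d)$ be the laws of the $X^i$, which we call the marginals.

A *change of scale* is a tuple $h=(h_1,\dots,h_d)$ of nondecreasing maps that create no ties:

$$(\mu_i\times\mu_i)\{(x,x'):x\ne x',\ h_i(x)=h_i(x')\}=0 .$$

Let $\mathcal H(\mu)$ be the set of these, and let $hP$ be the law of $(h_1(X^1),\dots,h_d(X^d),W)$. If the marginals are continuous, $hP$ has continuous marginals and the same copula as $P$.

The *ranks* of a sample are the signs of all differences $X^i_s-X^i_t$, together with the values $W_t$. Their law is the same under $P$ and $hP$. A *rank rule* is a Markov kernel whose input is the ranks.

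We write $\|\cdot\|$ for total variation distance, and $\rho(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\|P-Q\|\le\rho(P,Q)$ and the subadditivity of $\|\cdot\|$ and $\rho^2$ over products. "Within $\varepsilon$" refers to total variation when laws are compared.

### 2.2 Can an increasing map hide its arguments?

The first lemma is known. It is a form of the amenability of the group of order automorphisms of the rationals [11], and [4] gives an explicit construction.

**Lemma 1.** For all $K\ge1$ and $\varepsilon>0$, there is a random strictly increasing map $\varphi:\{0,\dots,K\}\to(0,1)$, with finitely many possible values, such that for every nonempty $S\subset\{0,\dots,K\}$ the laws of the sets $\varphi(S)$ and $\varphi(\{0,\dots,|S|-1\})$ are within $\varepsilon$.

(Appendix A contains a proof.)

**Lemma 2.** If $X,X',c_1,\dots,c_K$ are i.i.d. real random variables, then

$$\Pr\{X<X'\text{ and no }c_s\text{ lies in }[X,X')\}\le\frac1{K+1}.$$

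*Proof.* Condition on $X'$. The event says that $X$ is strictly the largest of those among $X,c_1,\dots,c_K$ that lie below $X'$. At most one of these $K+1$ exchangeable variables has that property. ∎

## 3 Replacing a sample by its ranks

Fix nonnegative integers $k_n\to\infty$. Put $K_1=1$ and $K_2=2$. Given $K_{j+1}$, choose $K_{j+2}>K_{j+1}$ such that $K_{j+2}\ge2^jn^2$ for each of the finitely many $n$ with $k_n<dK_{j+1}$. For large $n$, define $j=j(n)$ by

$$dK_j\le k_n<dK_{j+1}.$$

Then $j(n)\to\infty$ and $n^2\le2^{-j}K_{j+2}$.

Regard the $n+k_n$ examples as the beginning of an infinite i.i.d. sequence. For column $i$, use as cut points

$$c^i_s=X^i_{n+(s-1)d+i},\qquad s=1,2,\dots$$

They come from different examples, so they are independent of one another and of $Z_1,\dots,Z_n$. The first $K_l$ cut points define the histogram of level $l$, in which $x$ has cell number

$$a^i_l(x)=\#\{s\le K_l:c^i_s<x\}.$$

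Let $\varphi^i_l$ be the map of Lemma 1 with $K=K_l$ and $\varepsilon=2^{-l}$. Draw these maps independently of one another and of the data.

For $t\le n$, let $r^i_t$ be the number of distinct values among $X^i_1,\dots,X^i_n$ that are smaller than $X^i_t$. With congruences taken modulo 2, set

$$Y^i_t=\sum_{l\le j,\ l\equiv j}2^{-l}\varphi^i_l\big(a^i_l(X^i_t)\big)+\sum_{l>j,\ l\equiv j}2^{-l}\varphi^i_l(r^i_t).$$

The artificial sample is $\mathbf Y_n=(Y^1_t,\dots,Y^d_t,W_t)_{t\le n}$. The first sum uses only cut points among the first $n+k_n$ examples. The second is well defined because $r^i_t<n\le K_{j+2}$. Hence $\mathbf Y_n$ is produced by a rank rule, and the rule does not depend on the law of the data.

**Theorem 1.** Let $k_n\to\infty$. For every sequence of laws $P_n$ with common marginals $\mu$, and all measurable functions $\ell_n$ with values in $[0,1]$,

$$\limsup_{n\to\infty}E_{P_n}\ell_n(\mathbf Y_n)\ \le\ \sup_{h\in\mathcal H(\mu)}\ \limsup_{n\to\infty}\int\ell_n\,d(hP_n)^n. \tag{1}$$

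The function $\ell_n$ may be the loss of any procedure, and may depend on $P_n$. The case $P_n=P$ is that of a fixed source, and varying $P_n$ covers local alternatives.

*Proof.* For $e\in\{0,1\}$, define random maps

$$H^e_i(x)=\sum_{l\equiv e}2^{-l}\varphi^i_l\big(a^i_l(x)\big).$$

Every term is nondecreasing in $x$. If a cut point lies in $[x,x')$, then $a^i_l(x)<a^i_l(x')$ for all large $l$, and so $H^e_i(x)<H^e_i(x')$. Lemma 2 with $K\to\infty$ and Fubini's theorem show that $H^e\in\mathcal H(\mu)$ almost surely. Moreover, $H^e$ is independent of $Z_1,\dots,Z_n$. Its law depends on $\mu$, but not on $n$ or on any other feature of $P_n$.

Take $e\equiv j(n)$. We compare $\mathbf Y_n$ with the rescaled sample

$$H^e\mathbf Z_n=\big(H^e_1(X^1_t),\dots,H^e_d(X^d_t),W_t\big)_{t\le n}.$$

Consider the event that, in every column, distinct values among the first $n$ examples lie in distinct cells of level $j+2$. By Lemma 2, it fails with probability at most $dn^2/K_{j+2}\le d2^{-j}$.

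Condition on all the examples, and suppose this event occurs. Distinct values then lie in distinct cells at every level $l\ge j+2$. Put $S=\{a^i_l(X^i_t):t\le n\}$. The number $a^i_l(X^i_t)$ occupies position $r^i_t$ in $S$, counting from zero. By Lemma 1, the conditional laws of

$$\big(\varphi^i_l(a^i_l(X^i_t))\big)_{t\le n}\qquad\text{and}\qquad\big(\varphi^i_l(r^i_t)\big)_{t\le n}$$

are within $2^{-l}$.

The maps $\varphi^i_l$ are independent, and the terms with $l\le j$ are identical in the two samples. Their conditional laws are therefore within $d\sum_{l\ge j+2}2^{-l}$. Removing the conditioning gives

$$\big\|\mathrm{law}(\mathbf Y_n)-\mathrm{law}(H^e\mathbf Z_n)\big\|\le2d\,2^{-j(n)}, \tag{2}$$

whatever $P_n$ is.

Now put $R_n(h)=\int\ell_n\,d(hP_n)^n$. By independence, $E\ell_n(H^e\mathbf Z_n)=E\,R_n(H^e)$. Since the laws of $H^0$ and $H^1$ do not vary with $n$, we may realize them on one fixed probability space. Then (2) and Fatou's lemma for bounded functions give

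$$\limsup_nE_{P_n}\ell_n(\mathbf Y_n)\le\max_{e\in\{0,1\}}E\Big[\limsup_nR_n(H^e)\Big]\le\sup_{h\in\mathcal H(\mu)}\limsup_nR_n(h).\qquad∎$$

For the usual normalizations, the extra examples cost nothing.

**Corollary 1.** Let $T$ be an $\mathbb R^p$-valued function on any set of laws, let $T_n$ be estimators, and let $\alpha_n>0$ satisfy $\alpha_{n+1}/\alpha_n\to1$. There are randomized rank estimators $T^*_n$, using $n$ examples, with the following property for each $P$ in the set. If one of the statements below holds under $hP$ for every fixed change of scale $h$, then it holds with $T^*_n$ in place of $T_n$, uniformly in $h$.

1. $\alpha_n(T_n-T(P))\to0$ in probability.
2. $\alpha_n(T_n-T(P))$ is bounded in probability.
3. $\alpha_n(T_n-T(P))$ converges in law to a limit $\nu_P$ that does not depend on $h$.

*Proof.* Choose $k_n\uparrow\infty$ so slowly that $\max_{0\le i\le k_{n+1}}|\alpha_{n+i}/\alpha_n-1|\to0$. Given $m$ examples, take the largest $n$ with $n+k_n\le m$, and put $T^*_m=T_n(\mathbf Y_n)$. Then $m-n\le k_{n+1}$, so $\alpha_m/\alpha_n\to1$.

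For statements 1 and 3, apply (1) to $\ell_n=\psi(\alpha_n(T_n-T(P)))$ and to $1-\ell_n$, for every continuous $\psi$ with values in $[0,1]$. For statement 2, apply (1) to the indicator of $\alpha_n|T_n-T(P)|>M_n$, for every sequence $M_n\to\infty$. Uniformity holds because the law of $T^*_m$ does not depend on $h$. ∎

**Example 1.** Let $\psi_n$ be tests of independence. Suppose that, for each fixed choice of continuous marginals, they have asymptotic level $\alpha$ and asymptotic power at least $\beta$ against copulas $C_n$. Then $\psi_n(\mathbf Y_n)$ has the same two guarantees and is exactly distribution-free at every sample size. The same reasoning applies to the coverage of confidence sets.

## 4 How many extra examples are needed?

A fixed point tends to fall in a long gap of the sample. A rank rule can create such a gap by discarding an example. We show that in general it cannot create more long gaps than it has examples to spare.

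**Theorem 2.** Let $d\ge9$, let $W$ be absent, and suppose that $k_n$ does not tend to infinity. For any rank rules that produce $\mathbf Y_n$ from $n+k_n$ examples, there are copulas $P_n$ and functions $\ell_n$ for which (1) fails.

*Proof.* We work along a subsequence on which $k_n=k$, and put $\ell_n=0$ elsewhere. We use nine columns and fill any others with independent uniform variables.

*The source.* Let $M=\lfloor n^{0.9}\rfloor$ and $N=\lfloor n^{2.1}\rfloor$. Let $\theta:\{1,\dots,N\}\to\{1,\dots,M\}^4$ be a uniformly random injection. The first column is a uniform variable $U$. Call $\lceil NU\rceil$ its cell and $(L_1,\dots,L_4)=\theta(\lceil NU\rceil)$ its label.

The other eight columns are $L_a+\omega_a$ and $L_a-\omega_a$, with $\omega_a$ independent and uniform on $(0,1/2)$. Let $P_\theta$ be the copula of this law. Passing to the copula does not change the ranks.

Labels can be read from any array of $n$ points. Sort the points by the column for $L_a+\omega_a$. Assign to each point one plus the number of ascents, up to that point, in the column for $L_a-\omega_a$. On a genuine sample, this returns $L_a$ provided all $M$ values of $L_a$ occur.

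Averaged over $\theta$, some value is missing with probability at most $n^2/N+4M(1-1/M)^n\to0$. By Markov's inequality, the reading error tends to zero uniformly over a set of $\theta$ whose probability tends to one. Call these $\theta$ good.

*The loss.* Fix an integer $m>2k$ and an enumeration of the rationals. For $\sigma\in(0,1)$, let

$$J_i=\Big(\frac{2i-1+\sigma}{2m+2},\frac{2i+\sigma}{2m+2}\Big),\qquad i=1,\dots,m.$$

For $n>2m+2$, an array *passes* if the following hold.

- (a) Its first column has no ties. Let $q_i$ be the first rational at which the empirical distribution function of that column lies in $J_i$.
- (b) All labels read from it lie in the range of $\theta$, and the decoded cells increase strictly with the first column.
- (c) If $\Delta_i$ is the difference between the decoded cells of the two points adjacent to $q_i$, then $\sum_i\Delta_i/N\ge3m/(2n)$. A point equal to $q_i$ counts as lying to its left.

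Let $\ell_n$ be the probability, over a uniform $\sigma$, that the array does not pass.

*Genuine samples pass.* Take good $\theta$ and fix $h$. Conditions (a) and (b) hold with probability tending to one. Let $F$ be the distribution function of $h_1(U)$, which is continuous. For almost every $\sigma$, no value of $F$ at a rational is an endpoint of a $J_i$. Each $q_i$ then equals a fixed rational with probability tending to one.

Up to $1/N$, the numbers $\Delta_i/N$ are the spacings of the uniform sample that cover the distinct interior points $F(q_i)$. Hence $n\sum_i\Delta_i/N$ converges to a Gamma$(2m)$ variable. Chebyshev's inequality bounds the right side of (1) by $8/m$.

*Artificial samples fail.* Average over $\theta$. With probability tending to one, the $n+k$ input cells are distinct. Given such values of $U$, the input labels form a uniformly random sequence of distinct labels. Up to a vanishing error in total variation, the ranks and labels are therefore jointly independent of the order statistics of $U$.

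Given the input, an unobserved label lies in the range of $\theta$ with probability at most $N/(M^4-n-k)$. We have $nN/M^4\to0$. Thus, outside an event of vanishing probability, a passing output carries the labels of $n$ of the input examples, in their correct order.

Its $m$ gaps then consist of at most $m+k$ spacings of the input values of $U$. Which spacings they are is determined by the ranks, the labels, $\sigma$ and the rule's randomness. Uniform spacings are exchangeable, so the upper limit of the probability of passing is at most

$$\Pr\{\mathrm{Gamma}(m+k)\ge3m/2\}\le\frac{m+k}{(m/2-k)^2}.$$

Choose $m$ so that this bound and $8/m$ are both below $1/3$. For every large $n$ in the subsequence, some good $\theta_n$ gives $E\ell_n(\mathbf Y_n)\ge1/2$. With $P_n=P_{\theta_n}$, inequality (1) fails. ∎

## 5 When the marginals are smooth

The changes of scale in Section 3 are pure jump functions. A procedure designed for smooth marginal densities may promise nothing under them. For regular copulas we can avoid them.

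Let $P$ have uniform marginals on $(0,1)$. Call $P$ *regular with constant $C$* if, for each $i$, the conditional law $Q_u$ of the rest of the example given $X^i=u$ has a version with

$$\rho(Q_u,Q_v)\le C\delta^{-C}|u-v|\qquad\text{whenever }\delta\le u,v\le1-\delta.$$

Copulas with a positive $C^1$ density on the closed cube are regular. So are nonsingular Gaussian copulas, for which $\rho(Q_u,Q_v)$ is at most a constant times $|\Phi^{-1}(u)-\Phi^{-1}(v)|$. Let $\mathcal H_\infty$ be the set of $d$-tuples of increasing $C^\infty$ diffeomorphisms of $(0,1)$.

Let $F$ be the random distribution function on $[0,1]$ with density

$$f(x)=1+\sum_{m\ge1}2^{-m-1}\xi_m\cos(\pi mx),$$

where the $\xi_m$ are independent and uniform on $[-1,1]$. Thus $f$ is smooth and $1/2\le f\le3/2$.

Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, independent of $F$. Given these and $F$, let $A=(A_1,\dots,A_n)$ have independent components with laws $Q_{U_{(r)}}$. Put $X_{(r)}=F^{-1}(U_{(r)})$, and let $\bar X$ be this vector with each entry clipped to $[\delta,1-\delta]$.

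Write $\mathrm{dep}(\cdot,\cdot)$ for the total variation distance between a joint law and the product of its marginals. It does not increase when the two arguments are processed separately. It changes by at most $3\varepsilon$ when the joint law changes by $\varepsilon$.

**Lemma 3.** Fix $\delta\in(0,1/2)$ and $L<\infty$. Then $\mathrm{dep}(\bar X,A)\to0$, uniformly over all kernels with $\rho(Q_u,Q_v)\le L|u-v|$ on $[\delta/8,1-\delta/8]$.

**Lemma 4.** Let $I\subset(0,1)$ be a closed interval, $N\ge1$ and $\varepsilon\in(0,1)$. There is a random increasing $C^\infty$ diffeomorphism $G$ of $I$, equal to the identity near the endpoints, with the following property. Independently of $G$, draw at most $N$ i.i.d. points from a density bounded by $3/2$. With probability at least $1-\varepsilon$, the conditional law of the ordered $G$-images of the points in $I$ is within $2\varepsilon$ of a law that depends only on their number.

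(Appendices B and C contain the proofs.)

Put $\delta_1=1/4$ and $\delta_2=1/8$. Recursively choose $n_1<n_2<\cdots$ and $\delta_2>\delta_3>\cdots$ so that:

- the bound in Lemma 3 for $\delta=\delta_j$ and $L=e^{1/\delta_j}$ is at most $2^{-j}$ for all $n\ge n_j$;
- $\delta_{j+2}\le2^{-j}/n_{j+1}$.

For $e\in\{0,1\}$, define a random diffeomorphism $G^e$ of $(0,1)$. For each $l\equiv e$, use independent maps from Lemma 4 on $[\delta_{l+2},\delta_l]$ and $[1-\delta_l,1-\delta_{l+2}]$, with $N=n_{l+1}$ and $\varepsilon=2^{-l}$. Use the identity on the remaining central interval. Take $G^e$ independent of $F$, and let $H^e_1,\dots,H^e_d$ be independent copies of $G^e\circ F^{-1}$.

For $n_j\le n<n_{j+1}$, take $e\equiv j$. For each column, draw fresh uniform order statistics $V^i_{(1)}<\dots<V^i_{(n)}$. If $X^i_t$ has rank $r$ in its column, put

$$Y^i_t=H^e_i\big(V^i_{(r)}\big),$$

and leave $W_t$ unchanged. This is the randomized rank device of Bell and Doksum [2], followed by a random smooth change of scale.

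**Theorem 3.** For this rank rule, which uses only $n$ examples, inequality (1) holds with $\mathcal H_\infty$ in place of $\mathcal H(\mu)$, for every sequence $P_n$ that is regular with a common constant.

*Proof.* Sort the examples by one column. That column gives the $U_{(r)}$, and the remaining entries give $A$. The sorting permutation is independent of both.

With probability at least $1-3\cdot2^{-j}$, all $X_{(r)}$ lie in $[\delta_{j+2},1-\delta_{j+2}]$. Let $\bar X$ be clipped at $\delta_j$. It determines the points in $(\delta_j,1-\delta_j)$ and the numbers of points on either side.

By Lemma 4, the vector $(G^e(X_{(r)}))_r$ can therefore be generated from $\bar X$ and independent randomness, with an error $O(2^{-j})$ in its joint law with $A$. For large $j$ we have $C(\delta_j/8)^{-C}\le e^{1/\delta_j}$, so Lemma 3 gives

$$\mathrm{dep}\Big(\big(G^e\circ F^{-1}(U_{(r)})\big)_r,\ A\Big)=O(2^{-j}).$$

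Replacing the $U_{(r)}$ in the first argument by fresh order statistics produces exactly the product of the marginals.

Now pass from $H^e\mathbf Z_n$ to $\mathbf Y_n$ one column at a time. At each step, the other columns are functions of $A$ and independent randomness, whether or not they have already been replaced. Each step thus changes the law by $O(2^{-j})$. This gives the analogue of (2) with $H^e\in\mathcal H_\infty$, and the last paragraph of the proof of Theorem 1 applies. ∎

For regular laws, Corollary 1 therefore needs its hypothesis only for smooth changes of scale. Regularity cannot simply be dropped.

**Example 2.** For $\theta\in(0,1)$, let $t_\theta$ interpolate $(0,0)$, $(\theta/2,1/2)$ and $(1/2,0)$ linearly, and let $t_\theta(u)=u$ for $u>1/2$. The law of $(U,t_\theta(U))$ is a copula.

After any $h\in\mathcal H_\infty$, the ratio of the right slope to the left slope at the peak is still $-\theta/(1-\theta)$. Estimate each slope from the two sample points on that side of the first local maximum. This estimates $\theta$ with error $O_P(1/n)$.

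The ranks, however, are a function of independent uniform variables and of $n$ trinomial trials with probabilities $(\theta/2,(1-\theta)/2,1/2)$. Under a uniform prior on $\theta$, the posterior from these trials has spread of order $n^{-1/2}$. No rank estimator can therefore have error $o_P(n^{-1/2})$ at every $\theta$.

## 6 A universal Bayesian measure on ranks

We return to the construction in [15], and now let $(X_t)$ be any stationary ergodic source in $\mathbb R^d$. Let $P^n$ be the law of its first $n$ terms and $\pi=\mu_1\times\dots\times\mu_d$. By superadditivity,

$$J=\lim_n\frac1nD(P^n\|\pi^n)=\sup_n\frac1nD(P^n\|\pi^n)\in[0,\infty].$$

For i.i.d. pairs, $J$ is the mutual information.

With independent uniform variables $\tau^i_t$, define the sequential ranks

$$V^i_t=\frac{\#\{s\le t:X^i_s<X^i_t\}+\tau^i_t\,\#\{s\le t:X^i_s=X^i_t\}}{t}.$$

Given the data, $V^n=(V_1,\dots,V_n)$ is uniform on a box. It therefore has a Lebesgue density $p_n$ for every source. We use two published facts:

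- If the source is i.i.d. with law $\pi$, the $V^i_t$ are independent and uniform [17].
- If $J<\infty$, then $\frac1n\log\frac{dP^n}{d\pi^n}\to J$ almost surely [1].

Consider all nonconstant densities $q$ on $([0,1]^d)^m$, $m\ge1$, that take positive rational values and are constant on the dyadic cubes of some depth. For each $q$ and each phase $a\in\{0,\dots,m-1\}$, form the process consisting of $a$ uniform terms followed by independent blocks with density $q$. Mix these countably many processes with positive weights. Let $g_n$ be the density of the first $n$ terms of the mixture.

This combines the histogram mixtures of [3, 12, 15] with betting on sequential ranks, as in [7, 17].

**Theorem 4.** For every stationary ergodic source, $\frac1n\log g_n(V^n)\to J$ almost surely. If $J<\infty$, then almost surely

$$\frac1n\log\frac{p_n(V^n)}{g_n(V^n)}\to0.$$

*Proof.* Put $U^i_t=\mu_i((-\infty,X^i_t))+\tau^i_t\mu_i(\{X^i_t\})$. The process $(U_t)$ is stationary and ergodic, has uniform marginals, and determines $(X_t)$. By data processing in both directions, the divergence of $(U_1,\dots,U_m)$ from Lebesgue measure is $D(P^m\|\pi^m)$.

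The Glivenko–Cantelli theorem for ergodic sequences gives $V_t-U_t\to0$. At any fixed depth, $V_t$ and $U_t$ thus lie in different cubes only for a set of times of density zero.

For fixed $q$, the sum of the log densities of its $m$ phases is $\sum_{t\le n-m+1}\log q(V_t,\dots,V_{t+m-1})+O(1)$. Retaining the best phase and applying the ergodic theorem,

$$\liminf_n\frac1n\log g_n(V^n)\ge\frac1mE\log q(U_1,\dots,U_m).$$

The supremum over $q$ is $D(P^m\|\pi^m)/m$. Hence the lower limit is at least $J$, which settles the case $J=\infty$.

Let $J<\infty$, and put $\Lambda_n=dP^n/d\pi^n$. We have $E[g_n(V^n)/p_n(V^n)]\le1$. The first fact gives $E[p_n(V^n)/\Lambda_n]\le E_\pi p_n(V^n)=1$. By Markov's inequality and the Borel–Cantelli lemma, eventually

$$g_n(V^n)\le n^2p_n(V^n)\le n^4\Lambda_n.$$

The second fact now shows that both $\frac1n\log g_n(V^n)$ and $\frac1n\log p_n(V^n)$ tend to $J$. ∎

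The mixture is singular with respect to the uniform process, so $g_n(V^n)\to0$ when the source is i.i.d. with law $\pi$. Every other source has $J>0$. For i.i.d. examples, deciding independence when $g_n(V^n)<1$ is therefore strongly consistent for every joint law, including singular ones.

## 7 Concluding Remarks

For inference about relations among variables from i.i.d. examples, we have shown that:

1. a pointwise guarantee for a bounded loss, valid under every change of scale, is attained by ranks with any diverging number of extra examples;
2. that number must diverge, when $d\ge9$ and the joint law may vary with $n$; and
3. for regular copulas, it may be zero, and smooth changes of scale are enough.

In addition, histogram mixtures applied to sequential ranks need no reference measure for the data, and are universal whenever $J<\infty$.

Theorems 1 and 3 also give lower bounds. To show that no procedure has a given pointwise guarantee under every change of scale, it suffices to show that no randomized rank procedure has it, with the extra examples allowed in Theorem 1.

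The rules in those two theorems involve numbers of Ramsey size, so they establish what is attainable and are not practical algorithms. They do not cover unbounded losses or dependent examples. We have not determined whether a bounded number of extra examples suffices when $d<9$, or when the joint law is fixed.

## Appendix A: Proof of Lemma 1

Write $S^\circ=\{0,\dots,|S|-1\}$, and consider the following game. One player chooses a strictly increasing map $\varphi:\{0,\dots,K\}\to\{1,\dots,M\}$. The other chooses, for each nonempty $S$, a function $g_S$ from the $|S|$-subsets of $\{1,\dots,M\}$ to $[0,1]$. The payoff is

$$\sum_S\big[g_S(\varphi(S))-g_S(\varphi(S^\circ))\big].$$

Let $\gamma=\varepsilon2^{-K-1}$. Given the functions $g_S$, colour each set $B$ of size at most $K+1$ by the vector $(\lfloor g_S(B)/\gamma\rfloor)_{|S|=|B|}$. The number of colours is bounded in terms of $K$ and $\gamma$.

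Apply the finite Ramsey theorem once for each size. If $M$ is large enough in terms of $K$ and $\gamma$, there is a set of $K+1$ points whose subsets have colours depending only on their size. The map that enumerates it has payoff at most $\varepsilon$.

By the minimax theorem, some random $\varphi$ has expected payoff at most $\varepsilon$ against all choices of the $g_S$. The maximum of this expected payoff is the sum over $S$ of the total variation distances in question. Divide $\varphi$ by $M+1$. ∎

## Appendix B: Proof of Lemma 3

Take equally spaced points $\delta/4=p_0<\dots<p_m=1-\delta/4$, with $m$ so large that $p_1<\delta/2$. Put $r_i=\lfloor np_i\rfloor$ and $S_i=U_{(r_i)}$. For $0<i<m$ and a fixed $\eta>0$, define

$$b_i=\sqrt n\,(S_i-p_i),\qquad\hat S_i=p_i+\eta\lfloor b_i/\eta\rfloor/\sqrt n .$$

Call $(U_{(r)})_{r_1\le r\le r_{m-1}}$ the core.

Let $X^*$ agree with $\bar X$ on the core indices, and equal $\delta$ below them and $1-\delta$ above them. Since $f\ge1/2$, we have $X^*=\bar X$ with probability tending to one. The vector $X^*$ is a function of $F$ and the core. It is also a function of the sample $X=(F^{-1}(U_t))_{t\le n}$.

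*Step 1: $A$ depends on the core essentially through $\hat S$.* Given the core, we can generate $A$ in three stages.

1. Put $S_0=S_1B$ and $1-S_m=(1-S_{m-1})B'$, where $B$ and $B'$ are independent with laws $\mathrm{Beta}(r_0,r_1-r_0)$ and $\mathrm{Beta}(n+1-r_m,r_m-r_{m-1})$.
2. From $S_0$ and $S_m$, generate the $A_r$ with $r\le r_0$ or $r\ge r_m$.
3. Generate the remaining order statistics, and draw $A_r$ from $Q_{U_{(r)}}$ for $r_0<r<r_m$.

First modify stage 3 by using $Q_{\bar u_r}$, where $\bar u_r$ interpolates $S_0,\hat S_1,\dots,\hat S_{m-1},S_m$ linearly in $r$. Given the $S_i$, the mean of $U_{(r)}$ is their linear interpolation. For $r_{i-1}<r<r_i$, its variance is at most $(S_i-S_{i-1})^2/(r_i-r_{i-1})$. Hence, for large $n$,

$$\sum_{r_0<r<r_m}E(U_{(r)}-\bar u_r)^2\le1/m+\eta^2 .$$

All these points lie in $[\delta/8,1-\delta/8]$ with probability tending to one. By the Hellinger bound, the modification changes the joint law of $F$, the core and $A$ by at most $L\sqrt{1/m+\eta^2}+o(1)$.

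Next modify stage 1 by using $\hat S_1$ and $\hat S_{m-1}$. With probability tending to one, this shifts $\log S_0$ and $\log(1-S_m)$ by $O(\eta/\sqrt n)$. The logarithm of a $\mathrm{Beta}(a,c)$ variable has Fisher information $a(a+c-1)/(c-2)$ for location, which is $O(n)$ here. The cost in total variation is thus $O(\eta)+o(1)$, with a constant depending only on $m$ and $\delta$.

After both modifications, $A$ is generated from $\hat S$ and fresh randomness. Given $\varepsilon>0$, choose $m$ large and then $\eta$ small. We obtain, uniformly in $Q$,

$$\mathrm{dep}(\bar X,A)\le\mathrm{dep}(X,\hat S)+\varepsilon+o(1).$$

*Step 2: $\mathrm{dep}(X,\hat S)\to0$.* We translate the prior, as in the classical proofs that superefficiency is confined to null sets [16, Chapter 8].

By the linear representation of sample quantiles [16, Corollary 21.5],

$$b_i=n^{-1/2}\sum_t\big(p_i-1\{U_t\le p_i\}\big)+o_P(1).$$

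Thus $b$ converges to a nondegenerate normal law $N(0,\Sigma)$. For $\lambda\in\mathbb R^{m-1}$, put

$$s(u)=\sum_i\lambda_i\big(p_i-1\{u\le p_i\}\big),\qquad\Lambda_n=\prod_t\big(1+s(U_t)/\sqrt n\big).$$

Then $\Lambda_n=\exp(\lambda^\top b-\lambda^\top\Sigma\lambda/2)+o_P(1)$, and $E\Lambda_n^2$ is bounded. We claim that, for any measurable functions $|g_n|\le1$,

$$E\big[(\Lambda_n-1)g_n(X)\big]\to0. \tag{3}$$

Let $\Gamma_n(f)$ be the mean of $g_n$ under i.i.d. sampling from $f$. Then $E[\Lambda_ng_n(X)\mid F]=\Gamma_n(f+v/\sqrt n)$, where $v=f\cdot(s\circ F)$ is bounded and has integral zero.

Fix $\varepsilon'>0$. Partition the space of $\xi$ into countably many measurable sets $D$, on each of which $v$ is within $\varepsilon'$ in $L^2$ of one cosine polynomial $w_D$ without constant term. For fixed $D$ and large $n$, both $f+v/\sqrt n$ and $f+w_D/\sqrt n$ exceed $1/4$. Their $n$-fold products are then within $\varepsilon'$, by the Hellinger bound.

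Adding $w_D/\sqrt n$ to $f$ translates finitely many coordinates of $\xi$ by $O(n^{-1/2})$. These coordinates have a density, and translation is continuous in $L^1$. Therefore

$$E\big[1_D\big(\Gamma_n(f+w_D/\sqrt n)-\Gamma_n(f)\big)\big]\to0.$$

Summing over finitely many sets $D$ of total probability near one, and letting $\varepsilon'\to0$, proves (3).

Let $(b^*,g^*)$ be any subsequential limit in law of $(b,g_n(X))$. By (3) and uniform integrability,

$$E\big[g^*e^{\lambda^\top b^*}\big]=E[g^*]\,E\big[e^{\lambda^\top b^*}\big]\qquad\text{for all }\lambda.$$

Uniqueness of Laplace transforms gives $E[g^*\mid b^*]=Eg^*$. Hence the covariance of $g_n(X)$ with the indicator that $b$ lies in a given box tends to zero. The sequence $g_n$ was arbitrary, so this convergence is uniform over functions bounded by one.

Finally, $\hat S$ records the lattice box that contains $b$, and $b$ is tight. Summing over boxes gives $\mathrm{dep}(X,\hat S)\to0$. ∎

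## Appendix C: Proof of Lemma 4

Divide $I$ into $K+1$ equal cells, and choose a closed subinterval $I_a$ in the interior of cell $a$. Take $K$ large and the $I_a$ nearly as long as the cells. Then, with probability at least $1-\varepsilon$, the points that fall in $I$ lie in distinct intervals $I_a$.

Take $\varphi$ from Lemma 1, with its values moved affinely into the interior of $I$. Let $4\gamma>0$ be smaller than every distance between distinct members of the finite set formed by its possible values and the endpoints of $I$. Let $\zeta_0,\dots,\zeta_K$ be independent and uniform on $[0,\gamma]$, and put $\kappa=\varepsilon\gamma/N$. On $I_a$, define

$$G(x)=\varphi(a)+\zeta_a+\kappa x.$$

The images of the $I_a$ are disjoint, correctly ordered and interior to $I$. Extend $G$ by a fixed interpolation rule to a smooth map with positive derivative that is the identity near the endpoints.

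Suppose the points lie in $I_{a_1},\dots,I_{a_s}$ with $a_1<\dots<a_s$. Dropping the terms $\kappa x$ changes the law of their images by at most $N\kappa/\gamma=\varepsilon$. Replacing $(a_1,\dots,a_s)$ by $(0,\dots,s-1)$ changes it by at most $\varepsilon$ more. The resulting law depends only on $s$. ∎
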